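# FUTURE DELETIONS WITHOUT LOW RANK: POLYNOMIAL RETRAINING ARCHIVES AND THEIR ACCURACY EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retraining archive lists the models obtained after a few random deletions from a fixed dataset. For ridge regression with $M$ deletable groups, such an archive can determine all $2^M$ deletion targets. Exact recovery, however, requires an archive exponential in the rank $r$ of the deleted curvature, and real features have high rank. We show that this exponential cost disappears at every positive accuracy. If deletions reduce the curvature by at most a factor $\kappa$, a semidefinite program recovers every target to relative accuracy $\varepsilon$ from $O_\kappa(Mr\,\varepsilon^{-a(\kappa)})$ archived models. Full rank is allowed, and no spectral decay is assumed. We also determine the best possible exponent: it is $\exp(\pi^2\sqrt\kappa/8+O(\log\kappa))$ as $\kappa\to\infty$ and $\Theta(1/\log\frac1{\kappa-1})$ as $\kappa\downarrow1$. The convex decoder tolerates adversarial archive errors with nearly optimal dependence of the bit precision on $M$ and $\varepsilon$. The main tool is a dimension-free Schwartz–Zippel inequality for functions that are only approximately polynomial. It also gives polynomial archives for nonuniform product sampling and for regularized logistic regression.

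## 1 INTRODUCTION

Anonymous (2026) asked whether past retraining results determine future ones. A processor sees the ridge models retrained after $n$ uniformly random deletion requests. It has no access to the data and must predict the retrained model for every request. If the deletable records contribute curvature of rank $r$, that paper shows that $O(2^rMr^2)$ models suffice for exact recovery and that $\Omega(2^r(M-r))$ are necessary.

The factor $2^r$ confines this theory to very small rank. The CLIP features examined in that paper have deleted curvature of numerical rank 512. On those features, its extension to approximately low rank exceeds the trivial error bound by at least thirteen orders of magnitude. Its noise-tolerant decoder also requires a nonconvex rank constraint. Polynomial interpolation avoids the rank assumption, but uses $M^{O(\sqrt\kappa\log(1/\varepsilon))}$ models for accuracy $\varepsilon$. Two questions therefore remain:

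**Q1 (Acquisition):** *At arbitrary rank, does a polynomial archive determine every deletion target accurately, and with what exponent?*

**Q2 (Precision):** *Can a convex decoder achieve this from models stored with finite precision?*

The difficulty lies in the word "every". A uniform sample deletes about half of any prescribed collection of groups, whereas a later request may delete the whole collection. Such a request is far from everything in the archive. Our contributions are as follows.

- **Polynomial acquisition (Q1).** At fixed conditioning, $O(Mr\,\varepsilon^{-a}\log(1/\delta))$ models suffice for all targets simultaneously (Theorem 5.1).
- **The accuracy exponent (Q1).** The optimal exponent is $\exp(\pi^2\sqrt\kappa/8+O(\log\kappa))$. The lower bound holds for every processor, even if an arbitrary polynomial in $M$ and $r$ is allowed (Theorem 5.1).
- **Convex robust recovery (Q2).** A semidefinite program with no rank constraint attains the same archive size under bounded adversarial errors (Theorem 5.2).
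- **A small-set inequality.** Suppose a function on the Boolean cube has exponentially accurate polynomial approximations and vanishes outside a set of measure $\alpha$. Then it is $O(\alpha^\gamma)$ everywhere, with constants independent of the dimension (Theorem 4.3). This also yields results for nonuniform archives and logistic regression (Section 6).

## 2 RELATED WORK

**Machine unlearning and counterfactual prediction.** Ridge models can be updated exactly from sufficient statistics (Cao & Yang, 2015). Quan & Montana (2026) recover those statistics by submitting known perturbations. Gunn (2026) predicts deletion outcomes from a sketch prepared with access to the learning algorithm. Datamodels fit linear predictors to retrainings on random subsets (Ilyas et al., 2022). The closest work is Anonymous (2026). From it we take the archive model, the dimension bound on the response space, and the idea of fitting shared normal equations. We also use its precision lower bound for comparison.

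**Polynomials on the cube.** A nonzero polynomial of degree $k$ is nonzero on at least a $2^{-k}$ fraction of the cube (O'Donnell, 2014). This fact does not pass to approximations, because truncating a function destroys its exact zeros. Bounded polynomials of fixed degree $k$ can be learned in $L^2$ from $O(\log M)$ samples (Eskenazis & Ivanisvili, 2022), but uniform recovery takes order $M^k$ samples (van Doornmalen et al., 2026). Approximability alone therefore cannot answer Q1. Dimension-free Remez inequalities are known for convex bodies (Nazarov et al., 2002) and for product sampling sets (Becker et al., 2023). Our inequality concerns arbitrary subsets of the cube of large measure.

**Origins of the techniques.** Multiplication operators restricted to low Fourier levels appear in Aaronson et al. (2021). They also underlie the recent solutions of the polynomial Littlewood–Offord and Gotsman–Linial problems (Grebennikov, 2026; OpenAI, 2026). We continue these operators analytically in the bias of the measure and apply potential theory to their singular values. Our comparison with finite sections is in the spirit of Szegő's determinant theorem. The sampling step is a standard leave-one-out leverage argument (see Cohen et al., 2015). The lower bound adapts the hierarchical laminates of composite-materials theory (Milton, 2002) and uses classical Blaschke products.

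## 3 PROBLEM FORMULATION

### 3.1 Ridge learning and deletion requests

An instance consists of records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$, and disjoint nonempty groups $G_1,\dots,G_M\subseteq[N]$. A request $J\subseteq[M]$ removes the groups indexed by $J$ and leaves an index set $I_J$. For a public $\lambda>0$, its target is

$$
\theta_J=R_J^{-1}b_J,\qquad R_J=\lambda I+\sum_{i\in I_J}x_ix_i^\top,\qquad b_J=\sum_{i\in I_J}y_ix_i. \tag{1}
$$

We identify $J$ with $z\in\{-1,1\}^M$, where $z_j=-1$ means that group $j$ is deleted. Both $R_J$ and $b_J$ are affine in $z$. The uniform measure on the cube is $\mu$.

Write $H=R_\varnothing$ and $H_{\rm del}=H-R_{[M]}$. For $\kappa>1$, $B>0$ and $r\ge1$, let $\mathcal D_{M,r,\kappa,B}$ consist of the instances with $\operatorname{rank}H_{\rm del}\le r$ and

$$
H\preceq\kappa R_{[M]},\qquad \sum_i y_i^2\le\lambda B^2. \tag{2}
$$

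Taking $r=d$ removes the rank restriction. Since the optimal ridge objective is nonnegative,

$$
\lambda\|\theta_J\|^2\le\theta_J^\top R_J\theta_J\le\lambda B^2. \tag{3}
$$

The parameter $\kappa$ measures only the curvature lost through deletion. The robust class $\mathcal C_{M,r,\kappa,B}$ of Anonymous (2026) imposes the stronger condition $H\preceq\kappa\lambda I$. Our upper bounds hold on $\mathcal D$, and our lower bounds hold already on $\mathcal C$. Throughout the ridge results,

$$
\beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad \cosh\beta=\frac{\kappa+1}{\kappa-1}.
$$

### 3.2 Retraining archives

The instance is fixed first. Requests $A_1,\dots,A_n$ are then drawn independently from $\mu$. The processor receives the public parameters, $\theta_\varnothing$, the requests, and vectors $\widetilde\theta_i$ with $\|\widetilde\theta_i-\theta_{A_i}\|\le\eta$. The errors may depend on the instance and on all sampled requests. Processors are Borel and may be randomized. We take $0<\varepsilon\le1/2$ and $0<\delta\le1/4$.

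### 3.3 Q1: Acquisition complexity

**Definition 3.1 (Archive size and accuracy exponent).** Let $n^\star(M,r,\kappa,\varepsilon,\delta)$ be the least $n$ for which some processor, given an exact archive, satisfies

$$
\Pr\Big\{\max_{J\subseteq[M]}\|\widehat\theta_J-\theta_J\|\le\varepsilon B\Big\}\ge1-\delta \tag{4}
$$

on every instance in $\mathcal D_{M,r,\kappa,B}$, for all $d,N,\lambda,B$. The *accuracy exponent* $a^\star(\kappa)$ is the infimum of those $a$ for which there is a constant $C$ with

$$
n^\star(M,r,\kappa,\varepsilon,1/4)\le C(Mr)^C\varepsilon^{-a}\qquad\text{for all }M,r,\varepsilon.
$$

Q1 asks whether $a^\star(\kappa)$ is finite and how large it is.

### 3.4 Q2: Precision requirements

Q2 asks how large $\eta$ may be while (4) holds with a polynomial archive. When $\eta>0$ we also assume a public ceiling $H\preceq\bar\kappa\lambda I$. This ceiling affects the precision but not the archive size. When $\eta=0$ no ceiling is needed, and we read $\bar\kappa\eta$ as zero.

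## 4 MAIN INTUITION

The decoder finds a surrogate dataset that explains the archive and then retrains on the surrogate. The analysis has three steps.

**Step 1: Obtain agreement on most requests.** Consider a second ridge instance with the same $M,d,\lambda$, whose quantities carry hats. Call it *compatible* if it satisfies (2) and

$$
\|\widehat R_{A_i}\widetilde\theta_i-\widehat b_{A_i}\|\le\bar\kappa\lambda\eta\qquad(1\le i\le n), \tag{5}
$$

together with $\widehat R_\varnothing\preceq\bar\kappa\lambda I$ when $\eta>0$. Its rank is unrestricted. The true instance is compatible.

**Lemma 4.1 (Typical requests).** *Let requests be sampled independently from any distribution $\nu$. Let $0<\alpha<1$, $m=\lceil6(M+1)(r+1)/\alpha\rceil$ and $n\ge m\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$, every compatible instance satisfies*

$$
\nu\{J:\|\widehat\theta_J-\theta_J\|>2\bar\kappa\eta\sqrt m\}\le\alpha .
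$$

In particular, an exact archive gives exact answers on most requests.

**Step 2: Approximate the discrepancy by polynomials.** Say that $F:\{-1,1\}^M\to\mathbb R$ *has rate* $\beta$ if, for every integer $k\ge0$, some polynomial $G_k$ of degree less than $k$ satisfies $\|F-G_k\|_\infty\le e^{-\beta k}$. Here $G_0=0$.

**Lemma 4.2 (Ridge discrepancies).** *For two instances satisfying (2) and a unit vector $u$, the function $u^\top(\widehat\theta_J-\theta_J)/(4e^\beta B)$ has rate $\beta$.*

**Step 3: Pass from most requests to all requests.** This step is the main technical result. For a sufficiently small universal $c_0>0$, put

$$
\gamma(\beta)=c_0\,\frac{(1+\beta)\,e^{-\pi^2/(4\beta)}}{\log(2+1/\beta)},\qquad \Lambda_M=(3+\log M)\log^2(3+\log M).
$$

**Theorem 4.3 (Small-set inequality).** *For every $\beta>0$ there are $C_\beta,c_\beta>0$ with the following property. If $F:\{-1,1\}^M\to\mathbb R$ has rate $\beta$ and $\mu\{|F|>\eta\}\le\alpha$, where $\alpha,\eta\in[0,1]$, then*

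$$
\|F\|_\infty\le C_\beta\big(\alpha^{\gamma(\beta)}+\eta^{c_\beta/\Lambda_M}\big).
$$

*In particular, $\|F\|_\infty\le C_\beta\,\mu\{F\ne0\}^{\gamma(\beta)}$ in every dimension.*

If $P$ has degree $k\ge1$ and $\|P\|_\infty=1$, then $e^{-k}P$ has rate one. The theorem thus contains the bound $\mu\{P\ne0\}\ge e^{-O(k)}$.

It is essential that $F$ is zero, or extremely small, on most of the cube. The function $M^{-1}\sum_jz_j$ has $L^2$ norm $M^{-1/2}$ and maximum one, so a small $L^2$ norm does not suffice.

The proof moves the bias of the measure from zero towards the target in stages. At each stage we count the points where $|F|$ exceeds a threshold $e^{-K}$. A smoothed version of this count is comparable to a count of large singular values of matrices that depend analytically on the bias. The maximum principle then transfers the count to a much larger bias, at the price of raising the threshold. With a suitable schedule the losses in the count are summable, so the dimension affects only the initial threshold. For exact zeros that threshold can be arbitrarily small. Appendix A gives the proof.

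## 5 THEORETICAL ANALYSIS AND ALGORITHM DESIGN

### 5.1 Acquisition complexity

**Theorem 5.1 (Polynomial archives at arbitrary rank).** *For every $\kappa>1$ there is $C_\kappa$ such that the decoder of Section 5.3 achieves (4) from an exact archive whenever*

$$
n\ge C_\kappa\,Mr\,\varepsilon^{-1/\gamma(\beta)}\log(1/\delta). \tag{6}
$$

*Moreover, for universal constants $c,C>0$,*

$$
c\,\frac{e^{\pi^2/(4\beta)}}{\beta+1/\beta}\;\le\;a^\star(\kappa)\;\le\;C\,\frac{e^{\pi^2/(4\beta)}\log(2+1/\beta)}{1+\beta}. \tag{7}
$$

*The lower bound holds even for instances with $H\preceq\kappa\lambda I$. Consequently,*

$$
a^\star(\kappa)=\exp\Big(\frac{\pi^2}{8}\sqrt\kappa+O(\log\kappa)\Big)\quad(\kappa\to\infty),\qquad a^\star(\kappa)=\Theta\Big(\frac1{\log\frac1{\kappa-1}}\Big)\quad(\kappa\downarrow1).
$$

At fixed conditioning, the archive size is polynomial in all the other parameters. The obstacle to uniform recovery is the loss of curvature, which makes the exponent itself grow exponentially in $\sqrt\kappa$. Typical requests behave differently: the archive size in Lemma 4.1 does not depend on $\kappa$.

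**Acquisition mechanism.** Write the bias of a request as $\sin\zeta$. The archive sits at $\zeta=0$ and the target at $\zeta=\pi/2$. The matrices in the proof are bounded on strips of half-width just below $\beta\approx2/\sqrt\kappa$. Carrying smallness a distance $\pi/2$ along such a strip multiplies its logarithm by about $e^{-\pi^2/(4\beta)}$. Appendix B completes the upper bound.

**Acquisition lower bound.** Ridge regression can realize this entire loss. Up to fixed factors, any bounded analytic function on a slightly wider strip that depends only on $\sin\zeta$ and is real on the real axis occurs as the numerator of one coordinate of a ridge solution, in dimension polynomial in $M$. We choose a function that vanishes at every typical request size. Reflecting that coordinate produces a second dataset with the same typical archive and a different all-delete target. Appendix C gives the construction.

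### 5.2 Precision requirements

**Theorem 5.2 (Convex robust recovery).** *For a sufficiently large $C_\kappa$, the decoder of Section 5.3 achieves (4) under (6) whenever $H\preceq\bar\kappa\lambda I$ and*

$$
\eta\le\frac{B}{\bar\kappa\sqrt r}\,\varepsilon^{\,C_\kappa\Lambda_M}. \tag{8}
$$

Thus $\log(B/\eta)=O_\kappa\big(\log M\,(\log\log M)^2\log(1/\varepsilon)+\log(\bar\kappa r)\big)$ suffices.

**Precision lower bound.** The product $\log M\cdot\log(1/\varepsilon)$ is necessary. Theorem 5.2 of Anonymous (2026) states that, for even $M$, $\kappa=\bar\kappa=4$ and rank $q-1\ge1$, no processor guarantees error below

$$
\min\Big\{\tfrac12B\,64^{-q},\ \eta\,3^{-q}\big(2M/\log(2n/\delta)\big)^{q/2}\Big\}.
$$

Take the largest $q$ with $64^{-q}>2\varepsilon$. If $2\le q\le r+1$ and $\log(2n/\delta)\le\sqrt M/5$, then (4) forces $\eta\le BM^{-q/4}$. In this range the first term of our precision bound is optimal up to the factor $(\log\log M)^2$.

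### 5.3 Recovery algorithm

**Fitting a surrogate.** For $j=0,1,\dots,M$, introduce a symmetric matrix of order $d+1$,

$$
\Gamma_j=\begin{pmatrix}C_j&w_j\\w_j^\top&v_j\end{pmatrix},\qquad\text{and set}\qquad \widehat R_J=\lambda I+C_0+\sum_{j\in[M]\setminus J}C_j,\qquad \widehat b_J=w_0+\sum_{j\in[M]\setminus J}w_j .
$$

Minimize $\sum_j\|\Gamma_j\|_F^2$ subject to (5) and

$$
\Gamma_j\succeq0,\qquad \sum_jv_j\le\lambda B^2,\qquad \widehat R_\varnothing\preceq\kappa\widehat R_{[M]},
$$

adding $\widehat R_\varnothing\preceq\bar\kappa\lambda I$ when $\eta>0$. This is a semidefinite program of size polynomial in $M,d,n$. It uses neither $r$ nor $\varepsilon$.

The true Gram matrices are feasible. Conversely, each $\Gamma_j\succeq0$ is the Gram matrix of $d+1$ records, so every feasible point is a compatible instance. The minimizer is unique and is a semialgebraic, hence Borel, function of the archive. On inputs for which the program is infeasible, the decoder returns zero.

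**Answering a deletion request.** Return $\widehat\theta_J=\widehat R_J^{-1}\widehat b_J$.

## 6 EXTENSIONS

Appendix D proves two further consequences of Theorem 4.3.

**Corollary 6.1 (Nonuniform acquisition).** *Let $l\ge1$ be an integer. Suppose each archived request deletes the groups independently, with probabilities in $[2^{-l},1-2^{-l}]$. Then the guarantees (6) and (8) hold with $\gamma(\beta/l)$ in place of $\gamma(\beta)$ and with constants depending on $\kappa$ and $l$.*

**Theorem 6.2 (Logistic regression).** *For every $K\ge1$ there are $C_K,a_K$ with the following property. Let $\|x_i\|\le1$, $y_i\in\{-1,1\}$ and $N\le K\lambda$, and let $\theta_J$ minimize*

$$
\frac\lambda2\|\theta\|^2+\sum_{i\in I_J}\log\big(1+e^{-y_ix_i^\top\theta}\big).
$$

*Then an exact uniform archive of size $n\ge C_K\,(N(d+M))^4\,\varepsilon^{-a_K}\log(1/\delta)$ determines every $\theta_J$ to within $\varepsilon$, with probability at least $1-\delta$.*

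The condition $N\le K\lambda$ says that the averaged objective has regularization at least $1/K$. Theorem 6.2 is information-theoretic; we do not give an efficient logistic decoder.

## 7 CONCLUSION

Low rank is not needed for a random retraining archive to predict every deletion accurately. At fixed conditioning, polynomially many models and a convex decoder suffice, and the optimal accuracy exponent is $\exp(\pi^2\sqrt\kappa/8+O(\log\kappa))$. These are worst-case results with large, unoptimized constants, and we report no experiments. The optimal dependence on $r$, the remaining $(\log\log M)^2$ factor in the precision, and efficient decoding for nonquadratic losses remain open.

## A THE SMALL-SET INEQUALITY

Changing the signs of coordinates preserves the hypotheses of Theorem 4.3. It therefore suffices to bound $|F(\mathbf 1)|$. Write $\mathbb E_p$ for expectation over independent signs of mean $p$.

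### A.1 An analytic family of matrices

Let $(e_S)_{S\subseteq[M]}$ be the standard basis of $(\mathbb C^2)^{\otimes M}$, where factor $j$ is in its second basis state exactly when $j\in S$. For $\zeta\in\mathbb C$, let $X_j(\zeta)$ act on factor $j$ by

$$
\begin{pmatrix}\sin\zeta&\cos\zeta\\ \cos\zeta&-\sin\zeta\end{pmatrix}.
$$

For a function $G$ on the cube, let $T_G(\zeta)$ be its multilinear expansion evaluated at $X_1(\zeta),\dots,X_M(\zeta)$. We use three properties.

1. For real $\zeta$, a single orthogonal change of basis turns every $T_G(\zeta)$ into $\operatorname{diag}(G(z))_z$.
2. Let $P_m$ project onto $\operatorname{span}\{e_S:|S|\le m\}$, for $m\ge0$. If $\deg G\le k$, then $(I-P_{m+k})T_G(\zeta)P_m=0$.
3. Fix $0<s<1$ and put $w=\frac{1-s}{1+s}$ and $c_m=\frac{(1-w)w^m}{(1+w)^M}$. For real $\zeta$,

$$
\sum_{m\ge0}c_m\operatorname{tr}\big(P_mT_G(\zeta)\big)=\mathbb E_{s\sin\zeta}\,G. \tag{A.1}
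$$

The first two properties follow directly from the definition. For the third, the diagonal entry at $S$ receives total weight $w^{|S|}/(1+w)^M$. This is a product probability law, under which the diagonal entry of each $X_j$ has mean $s\sin\zeta$. That proves (A.1) for monomials, and linearity gives the rest. Taking $G=1$ gives $\sum_mc_m\operatorname{rank}P_m=1$.

**Lemma A.1 (Boundedness on a strip).** *If $F$ has rate $\beta$ and $0<h<\beta$, then $\|T_F(\zeta)\|\le2/(1-e^{h-\beta})$ for $|\operatorname{Im}\zeta|\le h$.*

*Proof.* If $\deg G\le k$, then $e^{ik\zeta}T_G(\zeta)$ is a polynomial in $e^{i\zeta}$. Its norm on the unit circle is $\|G\|_\infty$. The maximum principle and complex conjugation give $\|T_G(\zeta)\|\le e^{k|\operatorname{Im}\zeta|}\|G\|_\infty$. Apply this to the series $F=\sum_{k\ge0}(G_{k+1}-G_k)$, whose $k$th term has degree at most $k$ and norm at most $2e^{-\beta k}$. □

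In Sections A.2–A.4 we abbreviate $T=T_F$ and assume

$$
0<h\le1,\qquad F\text{ has rate }h,\qquad \|T(\zeta)\|\le1\ \text{ for }|\operatorname{Im}\zeta|\le h. \tag{A.2}
$$

### A.2 Counting large values and large singular values

For $K>0$ and $\sigma\in[0,1]$, define

$$
\ell_K(\sigma)=\big(1+K^{-1}\log\sigma\big)_+ .
$$

This function takes values in $[0,1]$, vanishes for $\sigma\le e^{-K}$, and is nondecreasing in $K$. Let $\sigma_i(TP_m)$ be the singular values of $T$ restricted to the range of $P_m$, in decreasing order. For fixed $s$, put

$$
U(\zeta,K)=\sum_mc_m\sum_i\ell_K\big(\sigma_i(T(\zeta)P_m)\big).
$$

Since $P_m=I$ for $m\ge M$, this is a finite positive combination of distinct terms.

**Lemma A.2 (Comparison).** *Let $\zeta$ be real and $p=s\sin\zeta$. Then*

$$
U(\zeta,K-\log3)\le\frac{K}{K-\log3}\,w^{-K/h}\,\mathbb E_p\ell_K(|F|)\qquad(K>\log3), \tag{A.3}
$$

$$
\mathbb E_p\ell_K(|F|)\le(1+1/K)\,U(\zeta,2K)+e^{-2K}\qquad(K\ge1). \tag{A.4}
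$$

*Proof of (A.3).* Put $\tau=e^{-K}$ and $k=\lceil K/h\rceil-1\le K/h$. Fix $m$ and write $P=P_m$ and $Q=P_{m+k}$. Some polynomial of degree at most $k$ approximates $F$ to within $\tau$. Properties 1 and 2 give

$$
\|(I-Q)TP\|\le\tau .
$$

Let $g=\tau/\max\{\tau,|F|\}$ and $W=T_g(\zeta)$. Then $0\prec W\preceq I$ and $\|WT\|\le\tau$, so

$$
\|WQTP\|\le\|WTP\|+\|W(I-Q)TP\|\le2\tau .
$$

Regard $Z=QW^2Q$ as an operator on the range of $Q$. It satisfies $0\prec Z\preceq I$, and the last display says that $\|Z^{1/2}QTP\|\le2\tau$. Hence

$$
\sigma_i(TP)\le\sigma_i(QTP)+\tau\le2\tau\,\sigma_i(Z^{-1/2})+\tau\le3\tau\,\sigma_i(Z^{-1/2}).
$$

All singular values of $Z^{-1/2}$ are at least one. Therefore

$$
\sum_i\Big(\log\frac{\sigma_i(TP)}{3\tau}\Big)_+\le-\tfrac12\log\det Z\le-\operatorname{tr}(Q\log W).
$$

The last step is Jensen's inequality $\log\langle v,W^2v\rangle\ge\langle v,(\log W^2)v\rangle$, summed over an orthonormal eigenbasis of $Z$.

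Now $-\log g=K\ell_K(|F|)\ge0$ and $c_m=w^{-k}c_{m+k}$. Multiply by $c_m$, sum over $m$, and apply (A.1). The result is

$$
(K-\log3)\,U(\zeta,K-\log3)\le w^{-k}K\,\mathbb E_p\ell_K(|F|).
$$

*Proof of (A.4).* Let $\psi(\sigma)=(2K)^{-1}\log(1+e^{2K}\sigma^2)$, so that $\psi\ge\ell_K$. The function $\psi$ is concave in $\sigma^2$. Jensen's inequality in an eigenbasis of $P_mT^2P_m$ on the range of $P_m$ gives

$$
\operatorname{tr}\big(P_m\psi(|T|)\big)\le\sum_i\psi\big(\sigma_i(TP_m)\big).
$$

The function $\psi$ is also increasing and convex in $\log\sigma$. Comparing it with its chord over $\log\sigma\in[-2K,0]$ gives, for all $\sigma\in[0,1]$,

$$
\psi(\sigma)\le\psi(e^{-2K})+\psi(1)\,\ell_{2K}(\sigma)\le e^{-2K}+(1+1/K)\,\ell_{2K}(\sigma).
$$

Sum with the weights $c_m$ and use (A.1). □

### A.3 Moving to a larger bias

For $0<a\le h/10$, define

$$
\omega_a(\zeta)=1-\frac{\log\big|\zeta/a+\sqrt{\zeta^2/a^2-1}\big|}{\log(h/a)},
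$$

with the branch that makes the numerator nonnegative. This function is continuous, equals one on $[-a,a]$, and is harmonic elsewhere. The set $\Omega_a=\{\omega_a\ge0\}$ is a filled ellipse with semiminor axis at most $h/2$, so it lies in the strip of (A.2).

If $|\zeta|\le h/10$, the numerator is at most $\log(2|\zeta|/a+1)\le\log\frac{3h}{10a}\le\log(h/a)-1$. Thus

$$
\omega_a(\zeta)\ge\frac1{\log(h/a)}\qquad(|\zeta|\le h/10). \tag{A.5}
$$

**Lemma A.3 (Propagation).** *If $\omega_a(\zeta)>0$, then $U(\zeta,\omega_a(\zeta)K)\le\max_{t\in[-a,a]}U(t,K)$.*

*Proof.* Consider

$$
V(\zeta)=\sum_mc_m\sum_i\big(K\omega_a(\zeta)+\log\sigma_i(T(\zeta)P_m)\big)_+ .
$$

The product of the $l$ largest singular values of a matrix is the norm of its $l$th exterior power. The inner sum therefore equals

$$
\max_{0\le l\le\operatorname{rank}P_m}\Big(lK\omega_a(\zeta)+\log\big\|{\textstyle\bigwedge^l}(T(\zeta)P_m)\big\|\Big).
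$$

The logarithm of the norm of a holomorphic matrix function is subharmonic or identically $-\infty$. Hence $V$ is continuous on $\Omega_a$ and subharmonic in its interior off $[-a,a]$.

On the outer boundary $V=0$, because $\omega_a=0$ and $\|T\|\le1$ there. On the segment, $V=KU(\cdot,K)$. The maximum principle gives $V\le K\omega_a\max_{[-a,a]}U(\cdot,K)$. Finally, $V(\zeta)=K\omega_a(\zeta)\,U(\zeta,\omega_a(\zeta)K)$. □

Define

$$
\Phi(L,K)=\max_{|p|\le h^2e^{-L}}\mathbb E_p\ell_K(|F|).
$$

This quantity does not involve $s$, so we may choose $s$ afresh at each stage.

**Lemma A.4 (One stage).** *For $L\ge L'\ge4$ and $K\ge1$,*

$$
\Phi(L',K)\le(1+1/K)^2\exp\big(108Le^{-L'}K\big)\,\Phi(L,3LK)+e^{-2K}.
$$

*Proof.* Take $s=12he^{-L'}\le1/2$ and $a=he^{L'-L}/12$. Then

$$
sa=h^2e^{-L},\qquad s\sin(h/10)\ge h^2e^{-L'},\qquad \log(h/a)\le L,\qquad \log(1/w)\le3s.
$$

Put $K'=3LK-\log3\ge2LK$. For $t\in[-a,a]$ we have $|s\sin t|\le h^2e^{-L}$, so (A.3) gives

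$$
U(t,K')\le(1+1/K)\exp\big(108Le^{-L'}K\big)\,\Phi(L,3LK).
$$

Every $p$ with $|p|\le h^2e^{-L'}$ equals $s\sin\zeta$ for a real $\zeta$ with $|\zeta|\le h/10$. By (A.5), $\omega_a(\zeta)K'\ge2K$. Lemma A.3 and monotonicity in $K$ show that $U(\zeta,2K)$ obeys the same bound as $U(t,K')$. Now apply (A.4). □

### A.4 Iteration

Let $L_0=10^4+\log M$ and $\Lambda=27L_0\log^2L_0$. Define $K$ by

$$
e^{-K}=\max\{\alpha,\eta^{1/\Lambda}\}.
$$

If this maximum is zero, then $F=0$ and there is nothing to prove. We claim that

$$
\mathbb E_p|F|\le30\,e^{-K/2}\qquad\text{for }|p|\le h^2e^{-10^4}. \tag{A.6}
$$

This is trivial for $K<1$, so assume $K\ge1$.

As long as $L_i>10^4$, put $L_{i+1}=3\log L_i$. Then $4\le L_{i+1}\le L_i/2$, so the sequence stops at an index $I$ with $L_I\le10^4$. Set $K_I=K$ and $K_i=3L_iK_{i+1}$ for $i<I$.

Downward induction gives $K_i\le L_i^2K$. Indeed, for $i<I$,

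$$
K_i\le3L_iL_{i+1}^2K=27L_i(\log L_i)^2K\le L_i^2K,
$$

since $27\log^2L\le L$ for $L\ge10^4$. The same computation gives $K_0\le\Lambda K$.

Apply Lemma A.4 with $(L,L',K)=(L_i,L_{i+1},K_{i+1})$ for each $i<I$. The exponents sum to

$$
\sum_{i<I}\frac{36K_i}{L_i^3}\le36K\sum_{i<I}\frac1{L_i}\le\frac K{100}.
$$

Since $K_i\ge3\cdot10^4K_{i+1}$, we also have $\prod_{i<I}(1+1/K_{i+1})^2\le8$ and $\sum_{i<I}e^{-2K_{i+1}}\le2e^{-2K}$. Thus

$$
\Phi(10^4,K)\le\Phi(L_I,K)\le8e^{K/100}\big(\Phi(L_0,K_0)+2e^{-2K}\big).
$$

For $|p|\le1/M$, the measure of bias $p$ has density at most $e$ with respect to $\mu$. Also $\eta\le e^{-\Lambda K}\le e^{-K_0}$, so $\ell_{K_0}(|F|)$ vanishes wherever $|F|\le\eta$. Hence $\Phi(L_0,K_0)\le e\alpha\le e^{1-K}$. Convexity of the exponential gives $\sigma\le e^{-K}+\ell_K(\sigma)$ on $[0,1]$. Together these bounds prove (A.6).

It remains to reach bias one. The entire function $f(\zeta)=\langle e_\varnothing,T(\zeta)e_\varnothing\rangle$ equals $\mathbb E_{\sin\zeta}F$ for real $\zeta$. It is bounded by one on the strip, and $f(\pi/2)=F(\mathbf1)$.

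Let $a=h^2e^{-10^4}$ and $m_0=\min\{1,30e^{-K/2}\}$. By (A.6) and the maximum principle, $\log|f|\le\omega_a\log m_0$ on $\Omega_a$. By (A.5),

$$
|f(\zeta)|\le m_1:=m_0^{1/(10^4+\log(1/h))}\qquad(|\zeta|\le h/10).
$$

The map $u=\tanh(\pi\zeta/(4h))$ sends the open strip onto the unit disc. The preimage of $\{|u|\le1/20\}$ lies in $\{|\zeta|\le h/10\}$. The point $\pi/2$ goes to $\rho=\tanh(\pi^2/(8h))$, and $\log(1/\rho)\ge2e^{-\pi^2/(4h)}$. Hadamard's three-circles theorem gives $|f(\pi/2)|\le m_1^{\log(1/\rho)/\log20}$. Since $\log20<3$, assumption (A.2) implies

$$
|F(\mathbf1)|\le2\max\{\alpha,\eta^{1/\Lambda}\}^{\gamma_0(h)},\qquad \gamma_0(h)=\frac{e^{-\pi^2/(4h)}}{3\,(10^4+\log(1/h))}. \tag{A.7}
$$

### A.5 Proof of Theorem 4.3

Suppose first that $\beta\le1$. Take $h=\beta/(1+\beta)$, so that $1/h=1/\beta+1$. By Lemma A.1, dividing $F$ by $2/(1-e^{h-\beta})$ produces a function that satisfies (A.2) and the same small-set hypothesis. For universal $c,C$ we have $\gamma_0(h)\ge c\,e^{-\pi^2/(4\beta)}/\log(2+1/\beta)$ and $\Lambda\le C\Lambda_M$. Thus (A.7) proves the theorem in this case.

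Now let $\beta>1$ and $m=\|F\|_\infty\in(0,1]$. If $m<\sqrt\eta$, the claim holds. Otherwise, the best approximation to $F$ of degree less than $k$ has error at most

$$
\min\{m,e^{-\beta k}\}\le m^{1-1/\beta}e^{-k}.
$$

So $F/m^{1-1/\beta}$ has rate one and norm $m^{1/\beta}$. It exceeds $\sqrt\eta$ in absolute value on a set of measure at most $\alpha$. The first case gives $m^{1/\beta}\le C\max\{\alpha,\eta^{1/(2\Lambda)}\}^c$ with universal $c,C$. Raise this inequality to the power $\beta$, and note that $\gamma(\beta)\le c\beta$ when $c_0$ is small enough. □

## B ACQUISITION AND PRECISION UPPER BOUNDS

### B.1 Proof of Lemma 4.1

The normal equations give

$$
H(\theta_J-\theta_\varnothing)=\sum_{i\notin I_J}x_i(x_i^\top\theta_J-y_i)\in\operatorname{range}H_{\rm del}.
$$

Hence the vectors $\phi(J)=(1,z)\otimes(1,\theta_J)$ span a space of dimension at most $D=(M+1)(r+1)$. Say that a list of requests *covers* $J$ if $\phi(J)$ is a linear combination of their vectors with a coefficient vector of Euclidean norm at most one.

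Among any $m+1$ requests, at most $2D$ fail to be covered by the others. To see this, let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the space of linear relations among their vectors. Since $\operatorname{tr}(I-\Pi)\le D$, at most $2D$ indices have $\Pi_{ii}<1/2$. For any other index, the relation $\Pi e_i$ has $i$th entry $\Pi_{ii}$. Its remaining entries have squared norm $\Pi_{ii}-\Pi_{ii}^2\le\Pi_{ii}^2$, so request $i$ is covered.

By exchangeability, $m$ independent requests leave an uncovered set of expected $\nu$-measure at most $2D/(m+1)\le\alpha/3$. This measure exceeds $\alpha$ with probability at most $1/3$. Therefore, with probability at least $1-\delta$, one of $\lceil\log(1/\delta)\rceil$ disjoint batches covers a set of measure at least $1-\alpha$. This event depends only on the true instance and the requests.

For a compatible instance, the residual $\widehat R_J\theta_J-\widehat b_J$ is a linear function of $\phi(J)$. By (5) and the error bound, its norm is at most $2\bar\kappa\lambda\eta$ at each archived request. By Cauchy–Schwarz, its norm is at most $2\bar\kappa\lambda\eta\sqrt m$ at each covered request. The residual equals $\widehat R_J(\theta_J-\widehat\theta_J)$, and $\widehat R_J\succeq\lambda I$. □

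### B.2 Proof of Lemma 4.2

Put $A=R_{[M]}^{-1/2}$. The matrix $S_J=AR_JA$ is affine in $z$ and has spectrum in $[1,\kappa]$. Rescaling the Chebyshev polynomial of degree $k$ gives a polynomial $q_k$ of degree less than $k$ with

$$
|1-tq_k(t)|\le\frac1{\cosh(k\beta)}\le2e^{-\beta k}\qquad(1\le t\le\kappa).
$$

The vector $Aq_k(S_J)Ab_J$ has degree at most $k$ in $z$, and

$$
\theta_J-Aq_k(S_J)Ab_J=A\big(I-S_Jq_k(S_J)\big)A^{-1}\theta_J .
$$

We have $\|A\|\le\lambda^{-1/2}$, and (3) gives $\|A^{-1}\theta_J\|\le\sqrt\lambda B$. The approximation error is thus at most $2Be^{-\beta k}$. Applying this to both instances at degree $k-1$ gives the required bound for $k\ge1$. The case $k=0$ follows from (3). □

### B.3 Proof of the upper bounds in Theorems 5.1 and 5.2

We may assume that $C_\beta\ge1$ in Theorem 4.3. Take

$$
\alpha=\big(\varepsilon/(8e^\beta C_\beta)\big)^{1/\gamma(\beta)}.
$$

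The batch size in Lemma 4.1 is then $m=O_\kappa(Mr\,\varepsilon^{-1/\gamma(\beta)})$, so (6) supplies enough observations.

On the event of that lemma, apply Theorem 4.3 to the function in Lemma 4.2, for every unit vector $u$. Put $\eta'=\bar\kappa\eta\sqrt m/B$. Provided that $\eta'\le1$, every compatible instance satisfies

$$
\max_J\|\widehat\theta_J-\theta_J\|\le\frac{\varepsilon B}2+4e^\beta C_\beta B\,(\eta')^{c_\beta/\Lambda_M}.
$$

For $\eta=0$ this proves (6) and the upper bound in (7).

Under (8), we have $\eta'\le C'\sqrt M\,\varepsilon^{C_\kappa\Lambda_M-1/(2\gamma(\beta))}$, where $C'$ depends only on $\kappa$. Since $\varepsilon\le1/2$ and $\Lambda_M\ge3+\log M$, we have $\sqrt M\le\varepsilon^{-\Lambda_M}$. A sufficiently large $C_\kappa$ therefore gives $\eta'\le1$ and makes the second term at most $\varepsilon B/2$. □

## C THE ACQUISITION LOWER BOUND

Write $p=M^{-1}\sum_jz_j$, which ranges over a grid of $M+1$ points in $[-1,1]$. The empty request has $p=1$, and the all-delete request has $p=-1$. Let $\mathcal E_b$ be the open filled ellipse with foci $\pm1$ and semimajor axis $\cosh b$. It is the image of the strip $|\operatorname{Im}\zeta|<b$ under $\sin$.

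**Proposition C.1 (Prescribing agreement).** *Fix $\kappa>1$ and $b>\beta$. There are constants $c,C>0$ with the following property. Let $M\ge2$, and let $g$ be holomorphic on $\mathcal E_b$, bounded by one, and real on the real axis. Then there are two ridge instances with the same $N$, the same groups, and the same dimension $d\le M^C$, such that:*

1. *both satisfy $\lambda=B=1$, $H\preceq\kappa I$ and $\sum_iy_i^2\le1$;*
2. *their targets coincide whenever $g(p)=0$;*
3. *their all-delete targets are at distance at least $c|g(-1)|$.*

Sections C.1–C.3 prove this proposition. Constants in those sections depend only on $\kappa$ and $b$.

### C.1 Laminated quadratic forms

A *network* is a family of quadratic forms $E_z(v,\xi)$, in a scalar $v$ and a vector $\xi$, with two properties.

- **(N1)** $E_z=E_{-\mathbf1}+\sum_{j:z_j=1}Q_j$, where each $Q_j$ is positive semidefinite.
- **(N2)** $E_{\pm\mathbf1}(v,\xi)=c_\pm v^2+q_\pm(\xi)$, where $0<c_-\le c_+\le\kappa c_-$ and $0\prec q_-\preceq q_+\preceq\kappa q_-$.

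Its *value* is $\min_\xi E_z(1,\xi)$, which lies in $[c_-,c_+]$.

Call $(A,\Delta)$ *admissible* if $\Delta>0$ and $A>\Delta\cosh\beta$. This implies $0<A-\Delta<A+\Delta<\kappa(A-\Delta)$. For admissible parameters, $(A+\Delta p)v^2$ is a network with no variable $\xi$.

Given a network $E'$ with value $h(p)$ and admissible $(A,\Delta)$, define

$$
E_z(v,\xi)=\frac1M\sum_{j=1}^M\Big[(A+\Delta z_j)(v+u_j)^2+E'_z(u_j,\xi_j)\Big],
$$

where $\xi=(u_1,\dots,u_M,\xi_1,\dots,\xi_M)$ is restricted by $\sum_ju_j=0$. Property (N1) is immediate. Property (N2) holds because the cross term in $v$ vanishes when $z=\pm\mathbf1$.

To find the value, first minimize over the $\xi_j$. Because the $u_j$ have mean zero, this leaves $\frac1M\sum_j(A+\Delta z_j+h)(1+u_j)^2-h$. By Cauchy–Schwarz, the minimum over $u$ is

$$
\Big(\frac1M\sum_j\frac1{A+\Delta z_j+h}\Big)^{-1}-h=\frac{(A+\Delta p)h+A^2-\Delta^2}{h+A-\Delta p}.
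$$

We record these values as pairs of polynomials in $p$. Let $\mathcal P_1$ consist of the pairs $(A+\Delta p,\,t)$ with $(A,\Delta)$ admissible and $t>0$. Let $\mathcal P_k$ consist of the pairs

$$
\mathsf N=(A+\Delta p)\mathsf N'+(A^2-\Delta^2)\mathsf D',\qquad \mathsf D=\mathsf N'+(A-\Delta p)\mathsf D', \tag{C.1}
$$

with $(\mathsf N',\mathsf D')\in\mathcal P_{k-1}$ and $(A,\Delta)$ admissible.

Both polynomials are positive on $[-1,1]$. The quotient $\mathsf N/\mathsf D$ is the value of a network in $M^{k-1}$ variables, counting $v$. The set $\mathcal P_k$ itself does not depend on $M$.

**Lemma C.2 (Openness).** *The set $\mathcal P_k$ is an open semialgebraic subset of $\mathbb R[p]_{\le k}\times\mathbb R[p]_{\le k-1}$. It is invariant under separate positive scalings of its two components.*

*Proof.* All claims are clear for $k=1$, and we proceed by induction. The set $\mathcal P_k$ is a polynomial image of a semialgebraic set, so it is semialgebraic. For scaling, put $u=t/t'$. The pair $(t\mathsf N,t'\mathsf D)$ arises in (C.1) from $(uA,u\Delta)$ and $(t'\mathsf N',t'\mathsf D'/u)$.

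For openness, observe that (C.1) is inverted by

$$
A\pm\Delta=\frac{\mathsf N(\pm1)}{\mathsf D(\pm1)},\qquad \mathsf D'=\frac{(A+\Delta p)\mathsf D-\mathsf N}{\Delta^2(1-p^2)},\qquad \mathsf N'=\mathsf D-(A-\Delta p)\mathsf D'.
$$

Apply these formulas to any pair near a point of $\mathcal P_k$. The first formula makes the numerator of $\mathsf D'$ vanish at $\pm1$. Hence $\mathsf D'$ and $\mathsf N'$ are polynomials of degrees at most $k-2$ and $k-1$. All the outputs depend continuously on the pair and satisfy (C.1). Admissibility and membership in $\mathcal P_{k-1}$ are open conditions. □

### C.2 Representing analytic functions

For a real function $f$ on the grid, define

$$
\|f\|_k=\inf\Big\{\sum_i|\lambda_i|\,c_i(1):\ f=\sum_i\lambda_ic_i\text{ on the grid}\Big\}.
$$

The infimum is over finite sums of values $c_i=\mathsf N_i/\mathsf D_i$ with $(\mathsf N_i,\mathsf D_i)\in\mathcal P_k$. It defines a norm on the finite-dimensional span of these values.

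**Lemma C.3 (Representation).** *There are $A>1$, integers $k$ and $m$, and a constant $C_1$, all independent of $M$, such that $\|(A^2-p^2)^mg(p)\|_k<C_1$ for every $g$ as in Proposition C.1.*

*Proof.* Fix $A$ with $\cosh\beta<A<\cosh b$.

**A curve of poles.** For $t>0$, put

$$
Y_t=\begin{pmatrix}t(A+p)&A^2-1\\ t&A-p\end{pmatrix},\qquad \begin{pmatrix}\mathsf N_t\\ \mathsf D_t\end{pmatrix}=Y_t^k\begin{pmatrix}1\\0\end{pmatrix}.
$$

By (C.1) and scaling invariance, $(\mathsf N_t,\mathsf D_t)\in\mathcal P_k$. We have $\operatorname{tr}Y_t=(1+t)A-(1-t)p$ and $\det Y_t=t(1-p^2)$. The standard formula for powers of a $2\times2$ matrix gives

$$
\mathsf D_t=t\prod_{l=1}^{k-1}\Big(\operatorname{tr}Y_t-2\cos(\pi l/k)\sqrt{\det Y_t}\Big).
$$

Let $k\ge3$, $\chi=\cos(\pi/k)$ and $t=\tan^2(\varphi/2)$, with $0<|\varphi|<\pi$. Pair each factor $l$ with the factor $k-l$. The pair $l=1,k-1$ shows that $\mathsf D_t$ is divisible by

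$$
(A-p\cos\varphi)^2-\chi^2\sin^2\varphi\,(1-p^2).
$$

The roots of this quadratic are $W(\varphi)$ and its conjugate, where

$$
W(\varphi)=\frac{A\cos\varphi+i\chi\sin\varphi\,\sqrt{A^2-\nu}}{\nu},\qquad \nu=\cos^2\varphi+\chi^2\sin^2\varphi .
$$

This formula defines a smooth closed curve for $\varphi\in[-\pi,\pi]$. As $k\to\infty$, it converges uniformly to the ellipse $A\cos\varphi+i\sqrt{A^2-1}\sin\varphi$. Fix $k$ so large that the curve lies in $\mathcal E_b\setminus[-1,1]$ and winds once around $[-1,1]$. Since $W(0)=A$ and $W(\pm\pi)=-A$,

$$
|A^2-W(\varphi)^2|\le C|\sin\varphi|. \tag{C.2}
$$

**Isolating one pole.** Let $\rho(t)$ be the smaller of one and the distance from $(\mathsf N_t,\mathsf D_t)$ to the complement of $\mathcal P_k$, measured in the Euclidean norm on coefficients. By Lemma C.2, $\rho$ is positive, continuous and semialgebraic on $(0,\infty)$.

A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Apply this fact to $1/\rho(t)$ and $1/\rho(1/t)$. Since $t+1/t+2=4/\sin^2\varphi$, there is an integer $m\ge1$ with

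$$
\frac{(1+t)^k}{\rho(t)}\le C|\sin\varphi|^{-m}.
$$

For real $p$, the real and imaginary parts of $1/(W(\varphi)-p)$ each have the form $V/\mathsf D_t$, where $V$ is a real polynomial of degree at most $k-2$. The curve stays away from $[-1,1]$, so $|V|\le C\mathsf D_t$ on that interval. The coefficient norm of $V$ is therefore at most $C(1+t)^k$.

It follows that $(\mathsf N_t+\tau V,\mathsf D_t)\in\mathcal P_k$ for $\tau=c\rho(t)(1+t)^{-k}$, with a sufficiently small constant $c$. We can now write

$$
\frac V{\mathsf D_t}=\frac1\tau\Big(\frac{\mathsf N_t+\tau V}{\mathsf D_t}-\frac{\mathsf N_t}{\mathsf D_t}\Big).
$$

Both quotients on the right are bounded by a constant at $p=1$, because $\mathsf N_t(1)/\mathsf D_t(1)=A+1$. Hence

$$
\Big\|\operatorname{Re}\frac1{W(\varphi)-p}\Big\|_k+\Big\|\operatorname{Im}\frac1{W(\varphi)-p}\Big\|_k\le C|\sin\varphi|^{-m}. \tag{C.3}
$$

**Cauchy's formula.** For $p\in[-1,1]$,

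$$
(A^2-p^2)^mg(p)=\operatorname{Re}\frac1{2\pi i}\int_{-\pi}^{\pi}\frac{(A^2-W(\varphi)^2)^m\,g(W(\varphi))\,W'(\varphi)}{W(\varphi)-p}\,d\varphi .
$$

By (C.2), this is an integral of the two real functions in (C.3) with real coefficients of size $O(|\sin\varphi|^m)$. The triangle inequality for $\|\cdot\|_k$ completes the proof. □

### C.3 Realization by ridge records

*Proof of Proposition C.1.* Let $f=(A^2-p^2)^mg/C_1$. By Lemma C.3, we can write $f=\sum_i\lambda_ic_i$ on the grid, with $\lambda_i\ne0$ and $\sum_i|\lambda_i|c_i(1)\le1$. Carathéodory's theorem, applied to the vectors $\pm c_i/c_i(1)\in\mathbb R^{M+1}$, reduces the sum to at most $M+2$ terms.

Let $E^{(i)}$ be a network with value $c_i$. Put $\epsilon_i=\operatorname{sign}\lambda_i$ and $s=1/(\kappa-1)$, and define

$$
\mathcal L_z\big(v,(\xi_i)_i\big)=sv^2+\sum_i|\lambda_i|\,E^{(i)}_z(1-\epsilon_iv,\ \xi_i).
$$

Choose linear coordinates $\theta$ with $\theta_1=\sqrt s\,v$ and $\|\theta\|^2=sv^2+\sum_i|\lambda_i|q^{(i)}_-(\xi_i)$. The dimension is at most $1+(M+2)M^{k-1}$. By (N1) and (N2),

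$$
\mathcal L_z=\|\theta\|^2+\sum_i|\lambda_i|c_i(-1)(1-\epsilon_iv)^2+\sum_{j:z_j=1}\ \sum_i|\lambda_i|\,Q_j^{(i)}(1-\epsilon_iv,\xi_i).
$$

Every term after $\|\theta\|^2$ is a sum of squares of affine functions of $\theta$. Each such square is the loss of one record. The middle sum supplies the undeletable records, and the $j$th term of the last sum supplies group $j$. We add a zero record to any empty group. Thus $\mathcal L_z$ is twice a ridge objective with $\lambda=1$.

The label energy is the value of $\mathcal L_{\mathbf1}$ at $\theta=0$, which is $\sum_i|\lambda_i|c_i(1)\le1$. The quadratic part of $\mathcal L_{\mathbf1}$ is at most

$$
(s+1)v^2+\sum_i|\lambda_i|q_+^{(i)}(\xi_i)\le\kappa\|\theta\|^2,
$$

because $s+1=\kappa s$. Hence $H\preceq\kappa I$.

Minimizing over the $\xi_i$ leaves $sv^2+\sum_i|\lambda_i|c_i(p)(1-\epsilon_iv)^2$. The first coordinate of the target is therefore

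$$
(\theta_J)_1=\frac{\sqrt s\,f(p)}{s+\sum_i|\lambda_i|c_i(p)},
$$

and the denominator lies in $[s,s+1]$.

Form the second instance by negating the first coordinate of every feature vector. This negates the first coordinate of every target and leaves the other coordinates unchanged. The two targets coincide when $g(p)=0$. At $p=-1$ they are at distance at least

$$
\frac{2\sqrt s\,(A^2-1)^m}{(s+1)\,C_1}\,|g(-1)|. \qquad\square
$$

### C.4 Choosing the zeros

We choose $g$ with $g(1)=0$, so that the two instances have the same original model. We also arrange that, for positive constants $\rho_1,\rho_2,c$ independent of $M$,

$$
\mu\{g(p)\ne0\}\le2e^{-\rho_1M},\qquad |g(-1)|\ge c\,e^{-\rho_2M}. \tag{C.4}
$$

**The case $\beta\le1/2$.** Let $b=\beta/(1-\beta)\le1$, so that $1/b=1/\beta-1$. For real $u$ with $|u|\le b$, consider

$$
\prod_{l\in\mathbb Z}\tanh^2\frac{\pi\big(\zeta-l\pi-(-1)^lu\big)}{4b}.
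$$

This product converges locally uniformly on $|\operatorname{Im}\zeta|<b$. It is bounded by one there, is real on the real axis, and vanishes at $u$. It is invariant under $\zeta\mapsto\zeta+2\pi$ and $\zeta\mapsto\pi-\zeta$. It therefore equals $g_u(\sin\zeta)$ for a holomorphic function $g_u$ on $\mathcal E_b$.

At $\zeta=-\pi/2$, the argument of the $l$th factor has absolute value at least $\pi(|l+\frac12|\pi-b)/(4b)\ge0.4$. For $x\ge0.4$ we have $-\log\tanh x\le Ce^{-2x}$. Summing over $l$ gives

$$
-\log g_u(-1)\le C_2\,e^{-\pi^2/(4b)}
$$

with a universal constant $C_2$.

Put $p_0=\sin b\ge\beta/2$. Let $g$ be $(1-p)/(1+\cosh b)$ times the product of the $g_u$ over all grid points $\sin u\in[-p_0,p_0]$. There are at most $p_0M+1$ such points. Hoeffding's inequality gives $\mu\{|p|>p_0\}\le2e^{-p_0^2M/2}$. Thus (C.4) holds with

$$
\rho_1=p_0^2/2,\qquad \rho_2=C_2\,p_0\,e^{-\pi^2/(4b)},
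$$

and $\rho_1/\rho_2$ is at least a universal constant times $\beta e^{\pi^2/(4\beta)}$.

**The case $\beta>1/2$.** Let $b=\beta+1$ and

$$
g(p)=\prod_{l=1}^M\frac{p+1-2l/M}{1+\cosh b}.
$$

This polynomial is bounded by one on $\mathcal E_b$ and vanishes at every grid point except $-1$. The bound $M!\ge(M/e)^M$ gives $|g(-1)|\ge e^{-(b+1)M}$. Thus (C.4) holds with $\rho_1=\log2$ and $\rho_2=\beta+2$.

### C.5 Proof of the lower bound in Theorem 5.1

Apply Proposition C.1 to the chosen $g$. The two instances are fixed before sampling and have rank at most $M^C$. Their all-delete targets are more than $2\varepsilon_M$ apart, where $\varepsilon_M=c'e^{-\rho_2M}\le1/2$ and $c'>0$ depends only on $\kappa$.

Suppose that $n\le e^{\rho_1M}/8$. Run any processor on both instances with the same requests and the same random seed. By (C.4), the two exact archives coincide with probability at least $3/4$. On that event the processor misses accuracy $\varepsilon_M$ on at least one instance. One of the two failure probabilities is therefore at least $3/8$. Hence

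$$
n^\star\big(M,\lceil M^C\rceil,\kappa,\varepsilon_M,1/4\big)>e^{\rho_1M}/8 .
$$

Insert this into Definition 3.1, take logarithms, divide by $M$, and let $M\to\infty$. This gives $a^\star(\kappa)\ge\rho_1/\rho_2$. In both cases of Section C.4, the ratio is at least a universal constant times $e^{\pi^2/(4\beta)}/(\beta+1/\beta)$. This proves (7).

The two asymptotic statements follow from $1/\beta=\sqrt\kappa/2+O(\kappa^{-1/2})$ as $\kappa\to\infty$, and $\beta=\log\frac1{\kappa-1}+O(1)$ as $\kappa\downarrow1$. □

## D PROOFS OF THE EXTENSIONS

### D.1 Nonuniform acquisition

*Proof of Corollary 6.1.* Lemma 4.1 holds for every sampling law, so it suffices to extend Theorem 4.3 to the product law $\nu$. Let $F$ have rate $\beta$ with $\nu\{|F|>\eta\}\le\alpha$. Fix a target $z^*$, and put $\pi_j=\nu\{z_j=z_j^*\}\ge2^{-l}$.

Generate $z\sim\nu$ as follows. Independently for each $j$, freeze $z_j=z_j^*$ with probability $(\pi_j-2^{-l})/(1-2^{-l})$. If $j$ is not frozen, set $z_j=z_j^*$ exactly when $l$ fresh uniform signs all equal one.

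For some choice of the frozen set, the conditional probability of $\{|F|>\eta\}$ is at most $\alpha$. With this choice, $F$ becomes a function of $lM$ uniform signs that takes the value $F(z^*)$ at $\mathbf1$. The substitution multiplies degrees by at most $l$, so the new function has rate $\beta/l$. Apply Theorem 4.3, use $\Lambda_{lM}=O_l(\Lambda_M)$, and continue as in Section B.3. □

### D.2 Logistic regression

*Proof of Theorem 6.2.* Absorb $y_i$ into $x_i$, and let $\ell(t)=\log(1+e^{-t})$.

**Polynomial approximation.** Fix $z$. Give record $i\in G_j$ the weight $w_i(\zeta)=(1+\zeta z_j)/2$, and give each undeletable record weight one. Define

$$
\Psi(\theta,\zeta)=\theta+\lambda^{-1}\sum_iw_i(\zeta)\,\ell'(x_i^\top\theta)\,x_i .
$$

For $\zeta_0\in[-1,1]$, strong convexity gives a unique real root $\theta(\zeta_0)$. It has norm at most $K$, and its Jacobian $A=\partial_\theta\Psi$ satisfies $A\succeq I$. The target is $\theta(1)$.

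The function $\ell'$ and its first two derivatives are holomorphic and bounded on $|\operatorname{Im}t|\le1$. Hence, for complex arguments with $\|\theta-\theta(\zeta_0)\|\le\rho\le1$ and $|\zeta-\zeta_0|\le\rho'\le1$,

$$
\|\partial_\theta\Psi-A\|\le CK(\rho+\rho'),\qquad \|\Psi(\theta(\zeta_0),\zeta)\|\le K\rho'.
$$

Take $\rho=c/K$ and $\rho'=c\rho/K$ with a small universal $c$. Then $\theta\mapsto\theta-A^{-1}\Psi(\theta,\zeta)$ is a $\frac12$-contraction of this ball into itself. Its fixed point is holomorphic in $\zeta$ and agrees with the real root on $[-1,1]$.

By the identity theorem, these local solutions agree on overlaps. They extend $\theta(\zeta)$ to the convex domain $\Omega=\{\operatorname{dist}(\zeta,[-1,1])<\rho'\}$, with norm at most $K+1$.

Near $\zeta=0$, the implicit function theorem shows that the root is an analytic function of the vector $\zeta z$. Its $k$th Taylor coefficient in $\zeta$ is thus a polynomial of degree at most $k$ in $z$. Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=0$. Then

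$$
\theta(\psi(t))=\sum_{k\ge0}V_k(z)\,t^k,\qquad \deg V_k\le k,\qquad \|V_k(z)\|\le K+1,
$$

where the last bound is Cauchy's estimate. Evaluate the series at $t_0=\psi^{-1}(1)$, which depends only on $K$. After division by a constant depending on $K$, every unit linear functional of $\theta_J$ has rate $\beta_K=\log(1/|t_0|)>0$. The same holds for the difference between the targets of two admissible instances.

**Agreement on most requests.** The processor selects an admissible instance whose gradient vanishes at every archived pair $(A_i,\theta_{A_i})$. Admissible instances form a compact set and the constraints are continuous, so the selection can be made Borel. By strong convexity, a candidate has the wrong target at $J$ exactly when its gradient at $(J,\theta_J)$ is nonzero.

A candidate is described by $P=N(d+M)$ real parameters, namely its features and membership indicators. Testing whether its gradient vanishes takes $O(P)$ arithmetic operations, exponentials and comparisons. A class with $P$ real parameters that is evaluated by $t$ such operations has VC dimension $O(P^2t^2)$ (Anthony & Bartlett, 1999, Theorem 8.14). The disagreement sets therefore have VC dimension $O(P^4)$.

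By the epsilon-net theorem (Haussler & Welzl, 1987; in this form, Anthony & Bartlett, 1999, Theorem 4.8), a sample of size $O\big(\alpha^{-1}(P^4\log(2/\alpha)+\log(1/\delta))\big)$ meets every disagreement set of measure greater than $\alpha$, with probability at least $1-\delta$. On this event the selected instance is exact outside a set of measure at most $\alpha$.

**All requests.** Theorem 4.3 now bounds the error at every request by $C'_K\alpha^{\gamma(\beta_K)}$, for some $C'_K\ge1$. Choose $\alpha=(\varepsilon/C'_K)^{1/\gamma(\beta_K)}$. The stated archive size follows with $a_K=1+1/\gamma(\beta_K)$. □
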